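# Nearly Tight Complexity of Distributed Sparse Learning with Quadratic Losses and a Max-Norm Stopping Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Scutari proposed a distributed method for minimizing a smooth loss plus a difference-of-convex (DC) penalty over time-varying digraphs. They tested it on two problems with quadratic losses, measuring stationarity in the maximum norm. For quadratic losses and this norm, we determine the optimal worst-case running time up to logarithmic factors. Suppose that each agent evaluates its own gradient $q$ times per time slot, that messages are unrestricted, and that information crosses the network in $D$ slots. Let $T=L\Delta/\epsilon^2$, where $L$ bounds the Hessian of the loss, $\Delta$ bounds the initial gap, and $\epsilon$ is the accuracy. We give a randomized algorithm that needs $\widetilde O\big(D+(D^2T^2/q)^{1/3}\big)$ slots. Our main result is a matching lower bound for all randomized algorithms in this model. It holds on every fixed strongly connected digraph and on a time-varying ring, for SCAD-penalized least squares over a product of simplices. The optimal exponents are thus $4/3$ in $1/\epsilon$ and $2/3$ in $D$. On the same class, deterministic algorithms need $\Omega(DT)$ slots.

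**Index Terms:** Distributed statistical learning, oracle complexity, nonconvex penalties, sketching, planted submatrix.

## 1. Introduction

Sparse models are often fitted with nonconvex penalties, such as the SCAD [2], to data held by the nodes of a network. Sun and Scutari [1] studied this task in the form

$$
\min_{x\in\mathcal K}\ U(x)\triangleq\underbrace{\sum_{i=1}^I f_i(x)}_{F(x)}+\lambda\underbrace{\big(G^+(x)-G^-(x)\big)}_{G(x)},\tag{P}
$$

where $f_i$ is private to agent $i$, while the penalty $G$ and the convex set $\mathcal K\subseteq\mathbb R^m$ are public. Their algorithm, DSparsA, seeks d-stationary solutions by combining successive convex approximation with gradient tracking. Its successor [3] has an $O(\epsilon^{-2})$ iteration bound.

We ask how much faster any method can be on the kind of problem tested in [1]. Those tests share three features: i) the losses are *quadratic*; ii) everything that is not quadratic is *public*; and iii) the merit function is a *maximum norm*.

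The known lower bounds do not answer this question. The bound $\Omega(L\Delta/\epsilon^2)$ of [4] concerns general smooth losses and the Euclidean norm. Its decentralized versions [5–7] multiply it by a network factor, such as the diameter, and restrict how iterates are formed. Trade-offs between gradient and Hessian evaluations are known for smooth functions in the Euclidean norm [8–10]. The closest analogue we know is for matrix games, where $\widetilde\Theta(\epsilon^{-2/3})$ matrix–vector products are optimal for deterministic algorithms [11, 12]. Those problems are convex–concave.

In this paper we show that, under i)–iii) and with gradient access to the losses, the optimal number of slots is

$$
\widetilde\Theta(D+\Phi),\qquad \Phi\triangleq\big(D^2T^2/q\big)^{1/3},\qquad T\triangleq L\Delta/\epsilon^2 .
$$

The tilde hides logarithms of $m$ and $T$. The worst case is taken over losses, penalty parameters and constraint sets. The upper bound (Theorem 1) is short. It combines a standard random-sign sketch [13, 14] with the principle that a surrogate with an accurate Hessian saves communication [15].

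The lower bound (Theorem 2) is the main contribution. Following [16, 17], we split a chain between two distant agents. The usual random rotation cannot hide this chain, because it preserves neither the penalty nor the maximum norm. We instead plant each link as a small, weak submatrix of a Gaussian matrix. The analysis uses truncated likelihood ratios for adaptive queries, as in [18], and the second-moment method for planted submatrices [20]. Query bounds for a single planted structure appear in [19], and a chain of simultaneously accessible quadratic blocks is used in [21] for a different problem. The new step is Lemma 4. It shows that a link stays hidden except with very small probability, although it shares its unknown indices with its neighbors.

## 2. Distributed Learning Model

We consider the following instances of (P).

**Assumption A (Problem setup).**

- **(A1)** $\mathcal K$ is closed and convex, and contains a given point $x^0$.
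- **(A2)** Each $f_i$ is quadratic, possibly nonconvex, and $H\triangleq\nabla^2F$ has spectral norm at most $L$.
- **(A3)** $G^\pm:\mathbb R^m\to\mathbb R$ are convex, and $G^-$ has an $L_G$-Lipschitz gradient.
- **(A4)** $U(x^0)-\inf_{\mathcal K}U\le\Delta$.

The first two examples below are those of [1]. The third supplies our hard instances.

**Example #1 (Sparse regression).** Here $f_i(x)=\|b_i-A_ix\|^2$, $\mathcal K=\mathbb R^m$ and $G^+=\eta\|\cdot\|_1$.

**Example #2 (Sparse PCA).** Here $f_i(x)=-\|A_ix\|^2$, and $\mathcal K$ is the Euclidean unit ball.

**Example #3 (SCAD regression with group budgets).** The losses are as in Example #1. The coordinates are partitioned into groups $x_g$, and

$$
\mathcal K=\{x\ge0:\ \mathbf 1^\top x_g\le b\ \text{ for all } g\}.
$$

The penalty is $G(x)=\sum_j\varphi(|x_j|)$, where $\varphi$ is the SCAD function in the parametrization of [1]:

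$$
\varphi(0)=0,\qquad \varphi'(z)=\min\Big\{\eta,\ \frac{2\theta(a-\theta z)_+}{a^2-1}\Big\},\qquad \eta=\frac{2\theta}{a+1}.
$$

Again $G^+=\eta\|\cdot\|_1$.

**Network topology.** In slot $n=0,1,\dots$, the $I\ge2$ agents communicate over a digraph $\mathcal G[n]$.

**Assumption B (Connectivity).** For some $B\ge1$, the union of the digraphs over each window $\{pB,\dots,(p+1)B-1\}$ is strongly connected.

The *flooding time* $D$ is the least number of consecutive slots that always suffices to relay information from any agent to all others. Each full window informs a new agent, so $D\le IB$. For a fixed digraph, $D$ is the diameter. The *intermittent ring* is the directed cycle whose links are present only in the last slot of each window. It has $D=(I-1)B$.

**Algorithms.** The agents have distinct labels and share a random seed. They know $D,L,\Delta,\epsilon$ and all problem data except the losses. In each slot, agent $i$ evaluates $\nabla f_i$ at up to $q$ adaptively chosen points of $\mathbb R^m$. It then sends arbitrary messages to its out-neighbors, who receive them at the end of the slot. All other computation is free, and may be any measurable function of the available information. DSparsA with linearized losses is a deterministic algorithm of this kind, with $q=1$.

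**Definition 1 (Approximate d-stationarity).** For $x\in\mathcal K$, let $\sigma(x)$ be the least $\epsilon\ge0$ such that

$$
U'(x;y-x)\ge-\epsilon\|y-x\|_1\qquad\text{for all }y\in\mathcal K .
$$

Thus $\sigma(x)=0$ exactly at d-stationary points, and $\sigma=\|\nabla U\|_\infty$ for smooth unconstrained problems. The merit function of [1] is

$$
J(x)\triangleq\|x-\widehat x\|_\infty,\qquad \widehat x\triangleq\operatorname{prox}\big(x-\nabla F(x)+\lambda\nabla G^-(x)\big),
$$

where $\operatorname{prox}(z)=\arg\min_{y\in\mathcal K}\{\lambda G^+(y)+\frac12\|y-z\|^2\}$. We prove the upper bound for $\sigma$ and the lower bounds for $J$. The next lemma connects them.

**Lemma 1.** *In Examples #1 and #3, $J\le2\sigma$.*

*Proof.* Put $v=\nabla F(x)-\lambda\nabla G^-(x)$. By Definition 1, $x$ minimizes the convex function $v^\top y+\lambda G^+(y)+\sigma(x)\|y-x\|_1$ over $\mathcal K$. Hence $x=\operatorname{prox}(x-v-e)$ for some $e$ with $\|e\|_\infty\le\sigma(x)$. It remains to show that prox is 2-Lipschitz in the maximum norm.

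In Example #1, prox is soft thresholding, which is 1-Lipschitz. In Example #3, it acts on each group as $z\mapsto(z-\lambda\eta-\nu(z))_+$, where $\nu(z)$ is the least nonnegative shift that meets the budget. The function $\nu$ is monotone, and $\nu(z+\delta\mathbf 1)\le\nu(z)+\delta$ for $\delta\ge0$. So $\nu$ is 1-Lipschitz. ∎

## 3. Algorithm Design

A spectral-norm approximation of $H$ can require on the order of $m$ gradients. For stationarity in the maximum norm, an entrywise approximation is enough, and it is much cheaper. Fix a failure probability $\beta\in(0,1)$ and set

$$
\ell=\ln(2m^2/\beta),\qquad k=\lceil q\Phi\ell^{1/3}\rceil,\qquad \gamma=L\sqrt{2\ell/k}.
$$

**Step 1: Hessian sketch.** The seed provides independent uniform vectors $\xi_1,\dots,\xi_k\in\{\pm1\}^m$. Each agent evaluates its gradient at $x^0$ and at every $x^0+\xi_l$, and floods the results. All agents then know $H\xi_l=\nabla F(x^0+\xi_l)-\nabla F(x^0)$, and they form

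$$
\widehat H=\frac1{2k}\sum_{l=1}^k\big(H\xi_l\xi_l^\top+\xi_l\xi_l^\top H\big).\tag{1}
$$

**Step 2: Surrogate descent.** At the common iterate $x^n$, the agents flood their gradients. With $d=x-x^n$, each builds

$$
\widetilde U_n(x)=\nabla F(x^n)^\top d+\tfrac12d^\top\widehat Hd+\gamma\|d\|_1^2+\lambda G(x).
$$

Using the same deterministic routine, each finds $x^{n+1}\in\mathcal K$ such that

$$
\widetilde U_n(x^{n+1})\le\widetilde U_n(x^n),\qquad
\widetilde U_n'(x^{n+1};y-x^{n+1})\ge-\tfrac\epsilon2\|y-x^{n+1}\|_1\quad\forall y\in\mathcal K.\tag{2}
$$

This needs no communication and no further access to the losses (see Sec. 3.1).

> **Algorithm 1: Sketched surrogate descent**
>
> **[S.1]** Compute $\widehat H$ by (1), and set $n=0$.
>
> **[S.2]** Flood the gradients at $x^n$, and compute $x^{n+1}$ satisfying (2).
>
> **[S.3]** If $\gamma\|x^{n+1}-x^n\|_1\le\epsilon/6$, output $x^{n+1}$. Otherwise set $n\leftarrow n+1$ and go to [S.2].

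**Theorem 1.** *Under Assumptions A and B, the following holds with probability at least $1-\beta$. Algorithm 1 stops within $5D+103\,\Phi\ell^{1/3}$ slots, and all agents output the same $x\in\mathcal K$, with $\sigma(x)\le\epsilon$ and $U(x)\le U(x^0)$.*

*Proof.* Entry $(i,j)$ of $\frac1k\sum_lH\xi_l\xi_l^\top-H$ equals

$$
\frac1k\sum_l\sum_{j'\ne j}H_{ij'}\,\xi_{l,j'}\xi_{l,j}.
$$

This is a sum of independent signs whose squared coefficients total at most $L^2/k$. By Hoeffding's inequality and a union bound, all entries of $\widehat H-H$ lie in $[-\gamma,\gamma]$ with probability at least $1-\beta$. We work on this event, where

$$
|v^\top(\widehat H-H)d|\le\gamma\|v\|_1\|d\|_1\qquad\text{for all }v,d.
$$

Up to a constant, $U-\widetilde U_n$ equals $\frac12d^\top(H-\widehat H)d-\gamma\|d\|_1^2$. Its directional derivative along $v$ is at least $-3\gamma\|d\|_1\|v\|_1$. With (2), the stopping test therefore gives $\sigma(x^{n+1})\le\epsilon$. We also have

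$$
U(x)-U(x^n)\le\widetilde U_n(x)-\widetilde U_n(x^n)-\tfrac\gamma2\|d\|_1^2 .\tag{3}
$$

So $U$ never increases, and it drops by more than $\epsilon^2/(72\gamma)$ in each iteration that does not stop. The number of iterations is at most

$$
1+72\gamma\Delta/\epsilon^2\le1+102\,T\sqrt{\ell/k}\le 1+102\,\Phi\ell^{1/3}/D.
$$

Each takes $D$ slots. Step 1 takes at most $\lceil(k+1)/q\rceil+D\le\Phi\ell^{1/3}+3+D$ slots. Adding these counts proves the bound. ∎

### 3.1. Discussion

**On the local problem.** Apply the proximal gradient method to $\widetilde U_n$, starting at $x^n$. Keep $\lambda G^++\gamma\|d\|_1^2$ and $\mathcal K$ in the proximal step, and use the step-size $1/\widehat L$, where $\widehat L\ge\|\widehat H\|+\lambda L_G$. A step $z\to z^+$ lowers $\widetilde U_n$ by at least $\frac{\widehat L}2\|z^+-z\|^2$. Its optimality condition gives

$$
\widetilde U_n'(z^+;y-z^+)\ge-2\widehat L\|z^+-z\|\,\|y-z^+\|_1 .
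$$

By (3), the total decrease is at most $\Delta$. Hence (2) is reached after at most $1+32\widehat L\Delta/\epsilon^2$ strongly convex subproblems.

**On the message size.** Flooding uses longer messages than DSparsA does. On a known fixed digraph with $q=1$, this can be avoided. Sum the gradients along a shortest-path tree directed toward one agent, and return the sums along a shortest-path tree directed away from it. The $k+1$ sums of Step 1 can be pipelined. Each link then carries at most two vectors of $\mathbb R^m$ per slot, and the bound of Theorem 1 at most doubles.

**On randomization.** With $\widehat H=0$ and $\gamma=L$, the same proof gives a deterministic algorithm that uses $O(D+DT)$ slots. Proposition 1 below shows that this is optimal without randomization.

## 4. Lower Bounds

In this section the network is either an arbitrary fixed strongly connected digraph or the intermittent ring, and the agents may know it. An algorithm *succeeds* if every agent outputs a point $x\in\mathcal K$ with $J(x)\le\epsilon$. Since $J$ uses a unit step-size, we normalize $L=2$.

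**Theorem 2.** *There are absolute constants $c,T_0>0$ with the following property. Let $L=2$ and $T\ge T_0$, and let a randomized algorithm stop after*

$$
S<\max\{D,\ c\,\Phi/\ln^{10}T\}
$$

*slots. Then it succeeds with probability at most $1/2$ on some instance of Example #3 that satisfies Assumption A with $x^0=0$ and has dimension $m\le T^2$.*

**Proposition 1.** *Let $L=2$ and $T\ge T_0$. A deterministic algorithm that stops after $S<cDT$ slots fails on some instance of Example #3 that satisfies Assumption A with $x^0=0$ and has dimension $O(qDT^2)$.*

By Lemma 1, Theorems 1 and 2 match on Example #3 up to logarithmic factors, for both $J$ and $\sigma$. For $\sigma$, multiplying $U$ by a constant extends the lower bounds to every $L$. We have not optimized the constants or the power of the logarithm.

### 4.1. The hard instances

**From slots to turns.** Divide time into periods of $D$ slots. We can label two agents 1 and 2 so that nothing agent 2 learns during a period reaches agent 1 before that period ends. In a fixed digraph, take agent 1 at distance $D$ from agent 2. In the ring, take agent 1 to be the predecessor of agent 2. All other agents get $f_i=0$.

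We may assume that agents 1 and 2 make exactly $q$ queries per slot. Within each period, list the queries of agent 1 first and those of agent 2 second. Given the seed, each query is then a function of the answers that precede it in the list. Append the output of agent 1 as a last query. For $S\ge1$, we obtain a fixed schedule of

$$
k=2qS+1\ \text{ queries in }\ P=2\lceil S/D\rceil\ \text{ turns}.\tag{4}
$$

Odd turns query $f_1$, and even turns query $f_2$. The appended output is counted in turn $P$ and needs no answer. From now on, $k$ has the meaning in (4).

**A chain of layers.** Let $x=(x_1,\dots,x_N)$ consist of $N$ layers. Each layer has $r$ groups of $w$ coordinates. Each group has budget 1, so $\mathcal K=\mathcal S^N$, where $\mathcal S$ is a product of $r$ simplices.

Every group $g$ has a *planted index* $j_g\in\{1,\dots,w\}$, with $j_g=1$ in layer 1. Let $u_t\in\mathcal S$ be the indicator vector of the planted indices of layer $t$. For $1\le t<N$, *link* $t$ is a matrix

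$$
Z_t=W_t+\mu\,u_tu_{t+1}^\top\in\mathbb R^{rw\times rw},
$$

owned by agent 1 or agent 2. For $i=1,2$, put

$$
f_i(x)=\tfrac14\|x\|^2-\tfrac12\big(\mathbf 1^\top x+\rho\mu r\,u_1^\top x_1\big)-\rho\sum_{t\text{ owned by }i}x_t^\top Z_tx_{t+1},\tag{5}
$$

where $\rho,\mu>0$. Only the matrices $Z_t$ are unknown to the algorithm.

Set $\vartheta=\rho\mu r/64$, and choose the SCAD parameters $a=\theta=1/\vartheta$ and $\lambda=(1-\vartheta^2)/2$. On $[0,1]$ we then have $\lambda\varphi'(z)=\min\{1-\vartheta,1-z\}$, so

$$
\frac{d}{dz}\Big(\tfrac12z^2-z+\lambda\varphi(z)\Big)=-(\vartheta-z)_+ .\tag{6}
$$

The penalty thus nearly cancels the separable part of the loss, leaving the links.

**Lemma 2.** *Suppose that, for all $t$,*

$$
\rho\mu r\le1,\qquad \rho\|Z_t\|<\tfrac14,\qquad \max_{z,z'\in\mathcal S}|z^\top W_tz'|\le\mu r^2/64 .\tag{7}
$$

*Then $f_1,f_2$ are least-squares losses up to constants, $\|H\|\le2$, and $U(0)-\min_{\mathcal K}U\le2N\rho\mu r^2$. Moreover, every $x\in\mathcal K$ with $J(x)\le\vartheta$ satisfies $u_N^\top x_N\ge r/2$.*

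*Proof.* For $x\ne0$, the quadratic part of $f_i$ lies strictly between $0$ and $\frac12\|x\|^2$. This proves the first two claims.

By (6), the separable terms of $U$ total at least $-\vartheta Nr$ on $\mathcal K$. The remaining terms total at least $-\frac{65}{64}N\rho\mu r^2$. Since $U(0)=0$, the bound on the gap follows.

For the last claim, write $y_t=u_t^\top x_t\ge0$. Set $y_0=r$ and $y_{N+1}=0$, and omit terms involving $W_0$ or $W_N$. As $G^+$ is linear on $\mathcal K$, the block $\widehat x_t$ is the projection of $x_t+h_t$ onto $\mathcal S$, where

$$
h_t=\rho\mu(y_{t-1}+y_{t+1})u_t+\rho\big(W_{t-1}^\top x_{t-1}+W_tx_{t+1}\big)+(\vartheta-x_t)_+ .
$$

The projection inequality, tested at $u_t$, gives

$$
h_t^\top(u_t-\widehat x_t)\le(\widehat x_t-x_t)^\top(u_t-\widehat x_t)\le2r\vartheta .
$$

On the left, the $W$ terms contribute at least $-4r\vartheta$ by (7). The last term of $h_t$ contributes at least $-r\vartheta$. Since $u_t^\top\widehat x_t\le r$, we get

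$$
\rho\mu\,y_{t-1}\,(r-u_t^\top\widehat x_t)\le7r\vartheta .
$$

If $y_{t-1}\ge r/2$, then $\rho\mu y_{t-1}\ge32\vartheta$, so $u_t^\top\widehat x_t\ge25r/32$. Therefore $y_t\ge25r/32-r\vartheta\ge r/2$. Induction on $t$ finishes the proof. ∎

**Rescaling.** Replace $U(x)$ by $\chi^2U(x/\chi)$ and $\mathcal K$ by $\chi\mathcal K$. The result is again an instance of Example #3, with the same Hessian. The merit function is multiplied by $\chi$ and the gap by $\chi^2$. With $\chi=\epsilon/\vartheta$, the threshold in Lemma 2 becomes $\epsilon$. The gap is then at most $\Delta=T\epsilon^2/2$, provided that

$$
2^{14}N\le\rho\mu T.\tag{8}
$$

It therefore suffices to arrange (7) and (8), and to show that the output has $u_N^\top x_N<r/2$.

### 4.2. Hiding the chain

Let $w$ exceed a sufficiently large absolute constant, and set

$$
s=\lceil\ln w\rceil,\qquad r=s^2,\qquad \mu=\frac{160}{\sqrt s},\qquad \rho=\frac1{16\sqrt{rw}},\qquad C=160^2,\qquad c_1=e^{-36-20C}.
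$$

Outside layer 1, draw the planted indices independently and uniformly. Independently, fill the $W_t$ with i.i.d. standard Gaussians.

Two groups $g,h$ in consecutive layers form an *edge*. Its $w\times w$ block $Z_{gh}=Z_{hg}^\top$ is Gaussian noise plus the *signal* $\mu e_{j_g}e_{j_h}^\top$. We strengthen the oracle: a query $v$ to $f_i$ returns $Z_{gh}v_h$ and $Z_{gh}^\top v_g$ separately, for every edge in a link owned by $i$. These vectors determine $\nabla f_i(v)$.

Fix the seed. Let $V_g^n$ be the span of the $g$-components of the first $n$ queries.

- Group $g$ is *heavy at time $n$* if the projection of $e_{j_g}$ onto $V_g^n$ has squared norm greater than $1/r$.
- A layer is *exposed at time $n$* if at least $s$ of its groups are heavy. Layers beyond $N$ are empty and are never exposed.

We need a standard change of measure.

**Lemma 3.** *Let $z\sim\mathcal N(z_0+\zeta,\mathrm{Id})$ under $\mathbb Q_\zeta$. Finitely many linear functionals of $z$ are observed adaptively, and $\Pi$ is the projection onto their span. If an event $E$ is determined by the observations and $\|\Pi\zeta\|^2\le\kappa$ on $E$, then*

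$$
\mathbb Q_\zeta(E)\le e^{\kappa/2}\,\mathbb Q_0(E)^{1/2}.
$$

*Proof.* Orthonormalize the functionals as they arrive, discarding redundant ones. Given the past, a new unit functional $v$ has $v^\top(z-z_0)\sim\mathcal N(v^\top\zeta,1)$. So the observations have likelihood ratio

$$
\Lambda_\zeta=\exp\big(\zeta^\top\Pi(z-z_0)-\tfrac12\|\Pi\zeta\|^2\big)
$$

with respect to $\mathbb Q_0$. Now $\Lambda_\zeta^2=\Lambda_{2\zeta}\,e^{\|\Pi\zeta\|^2}$, and $\Lambda_{2\zeta}$ has mean 1 under $\mathbb Q_0$. Apply Cauchy–Schwarz. ∎

**Lemma 4.** *Suppose $k\le c_1w/s^{26}$. Fix a layer $t\ge3$ and times $0\le n'<n\le k$. Assume that none of the queries $n'+1,\dots,n-1$ goes to an owner of a link among $t-2,\dots,t+1$. Then*

$$
\mathbb P\big(\text{layers }t-2,\dots,t+2\text{ are unexposed at time }n',\text{ and layer }t\text{ is exposed at time }n\big)\le2w^{-3}.
$$

We remove the signal around layer $t$ in two stages. One part can be removed because the queries have barely measured it. The other part would be hard to detect even if the matrices were revealed in full.

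*Proof.* Fix a set $\mathcal A$ of $s$ groups in layer $t$. Fix a set $\mathcal B$ of groups in layers $t-2,\dots,t+2$, with fewer than $s$ in each layer. A layer has at most $(er/s)^s=(es)^s$ subsets of size at most $s$, so there are at most $(es)^{6s}$ pairs $(\mathcal A,\mathcal B)$.

Let $E_{\mathcal A}$ be the event that all groups of $\mathcal A$ are heavy at time $n$. Let $E\subseteq E_{\mathcal A}$ require in addition that $\mathcal B$ is exactly the set of heavy groups in the five layers at time $n'$. The events $E$ cover the event in the lemma.

Let $\mathcal M$ consist of the groups in layers $t-1$ and $t+1$ that are not in $\mathcal B$. No edge joins two groups of $\mathcal M$. The edges meeting $\mathcal A\cup\mathcal M$ all lie in links $t-2,\dots,t+1$, and they fall into three disjoint classes:

1. edges between $\mathcal A$ and $\mathcal B$, of which there are at most $2s^2$;
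2. edges between $\mathcal M$ and a group outside $\mathcal A\cup\mathcal B$, of which there are at most $4r^2$;
3. edges between $\mathcal M$ and $\mathcal A\cup\mathcal B$.

Let $\mathbb P_1$ be the law obtained by deleting the signal from classes 1 and 2. Let $\mathbb P_0$ be the law obtained by deleting it from all three classes. The indices have the same distribution under all three laws.

*From $\mathbb P$ to $\mathbb P_1$.* Condition on all planted indices. Then $E$ is determined by the first $n-1$ answers. We apply Lemma 3, with $\zeta$ the signal on classes 1 and 2. Each observed functional involves a single edge, so $\Pi$ acts edge by edge.

An edge of class 1 contributes at most $\mu^2$ to $\|\Pi\zeta\|^2$. For an edge $\{g,h\}$ of class 2, the hypothesis on the schedule implies that all its observed functionals are orthogonal to $(V_g^{n'})^\perp\otimes(V_h^{n'})^\perp$. On $E$, neither endpoint is heavy at time $n'$. The edge therefore contributes at most

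$$
\mu^2\big[1-(1-1/r)^2\big]\le2\mu^2/r .
$$

So $\|\Pi\zeta\|^2\le(2s^2+8r)\mu^2=10Cs$ on $E$. Lemma 3, followed by Jensen's inequality over the indices, gives

$$
\mathbb P(E)\le e^{5Cs}\,\mathbb P_1(E_{\mathcal A})^{1/2}.\tag{9}
$$

*From $\mathbb P_1$ to $\mathbb P_0$.* The event $E_{\mathcal A}$ is a function of the matrices and of $(j_g)_{g\in\mathcal A}$ only. We may thus condition on the indices outside $\mathcal M$ and average over those in $\mathcal M$. Under $\mathbb P_1$, the latter affect only edges of class 3. The density of the matrices under $\mathbb P_1$ with respect to $\mathbb P_0$ is therefore $\prod_{g\in\mathcal M}Y_g$, where

$$
Y_g=\frac1w\sum_{j=1}^w\ \prod_{h\in\mathcal A\cup\mathcal B,\ h\sim g}\exp\big(\mu Z_{gh}(j,j_h)-\mu^2/2\big)
$$

and $h\sim g$ means that $\{g,h\}$ is an edge.

Under $\mathbb P_0$, the summands for distinct pairs $(g,j)$ use disjoint sets of standard Gaussian entries. Each has mean 1 and second moment at most $e^{6s\mu^2}=e^{6C}$. Since $|\mathcal M|\le2r$, the density has second moment at most $(1+e^{6C}/w)^{2r}$, which is at most 2 for large $w$. Cauchy–Schwarz gives

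$$
\mathbb P_1(E_{\mathcal A})\le\big(2\,\mathbb P_0(E_{\mathcal A})\big)^{1/2}.\tag{10}
$$

*Under $\mathbb P_0$.* No edge meeting $\mathcal A$ carries a signal. So the indices $(j_g)_{g\in\mathcal A}$ are independent of the matrices, and hence of all queries. The squared projections of $e_1,\dots,e_w$ onto $V_g^n$ sum to at most $k$, so at most $kr$ of them exceed $1/r$. Thus

$$
\mathbb P_0(E_{\mathcal A})\le(kr/w)^s\le(c_1s^{-24})^s.\tag{11}
$$

Combine (9)–(11) and sum over $(\mathcal A,\mathcal B)$. The total is at most

$$
2\,(es)^{6s}e^{5Cs}(c_1s^{-24})^{s/4}=2e^{-3s}\le2w^{-3}.\qquad∎
$$

### 4.3. Proofs of the lower bounds

**Proof of Theorem 2.** *The case $S<D$.* Take $m=1$, $\mathcal K=[0,1]$, and the penalty of (6) with $\vartheta=1/8$. Let $f_1=0$ and $f_2(x)=\frac12x^2-x\pm\frac12x$. The condition $J(x)\le1/4$ forces $x\le1/4$ for the plus sign and $x\ge3/4$ for the minus sign. Agent 1 cannot learn the sign in time, so it fails with probability at least $1/2$ for one of the two. Both gaps are at most 1. Rescaling with $\chi=4\epsilon$ gives valid instances when $T\ge32$.

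From now on, assume $D\le S<c\Phi/\ln^{10}T$.

*Parameters.* Take $k$ and $P$ from (4), and set

$$
N=5P+3,\qquad w=\lceil k(4\ln T)^{26}/c_1\rceil .
$$

Then $N\le23S/D$ and $k\le3qS$. Since $\Phi^{3/2}=DT/\sqrt q$,

$$
N\sqrt k\le40\,c^{3/2}\,T/\ln^{15}T .
$$

For large $T_0$ this gives $k\le T^2$, hence $w\le T^3$ and $s\le4\ln T$. It follows that $k\le c_1w/s^{26}$. Also $N\le w$, and $w$ is as large as Sec. 4.2 requires. Moreover,

$$
Ns^{3/2}\sqrt w\le\sqrt{2/c_1}\;N\sqrt k\,(4\ln T)^{29/2}\le2^{-14}T
$$

when $c$ is small enough. Since $\rho\mu=10/(s^{3/2}\sqrt w)$, this implies (8). It also implies $m=Ns^2w\le T^2$.

*Condition (7).* A $d\times d$ standard Gaussian matrix has norm above $3\sqrt d$ with probability at most $e^{-d/2}$ [23]. The signal in a link has norm $\mu r$, which is less than $\sqrt{rw}$ for large $w$. So the first inequality of (7) holds, and the second fails with probability at most $Ne^{-rw/2}$.

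The maximum in the third inequality is attained at a pair of vertices of $\mathcal S$. There are $(w+1)^{2r}$ such pairs, and each gives a centered Gaussian of variance at most $r^2$. So the third inequality fails with probability at most $2N(w+1)^{2r}e^{-3rs}$. Both failure probabilities tend to zero as $w$ grows. Hence (7) holds with probability at least $1/2$.

*Progress per turn.* Give links $5p-4,\dots,5p$ to agent 1 when $p$ is odd, and to agent 2 when $p$ is even. We claim that, except with probability $2/w$,

$$
\text{for every }p,\text{ no layer }t\ge5p+3\text{ is exposed at any time in turn }p.\tag{12}
$$

Consider the first time $n$ at which (12) fails, say in turn $p$ and at layer $t$.

- If $t\ge5p+5$, take $n'=n-1$.
- If $t\in\{5p+3,5p+4\}$, let $n'$ be the last time of turn $p-1$, with $n'=0$ if $p=1$. The links $t-2,\dots,t+1$ lie among $5p+1,\dots,5p+5$, and their owner is not queried in turn $p$.

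In both cases, layers $t-2,\dots,t+2$ are unexposed at time $n'$, by the minimality of $n$. The time $n'$ depends only on $(n,t)$, so Lemma 4 applies. A union bound over $(n,t)$ gives failure probability at most $2kNw^{-3}\le2/w$.

*The output.* Suppose that (7) holds and that agent 1 outputs $x\in\mathcal K$ with $J(x)\le\vartheta$. By Lemma 2, $u_N^\top x_N\ge r/2$. Then at least $r/3\ge s$ groups of layer $N$ have planted coordinate at least $1/4$. For each of them, $x_g\in V_g^k$ and $\|x_g\|\le1$, so the squared projection of $e_{j_g}$ is at least $1/16>1/r$. Layer $N=5P+3$ is thus exposed in turn $P$, and (12) fails.

This holds for every seed. Conditionally on (7), the success probability is therefore at most $4/w\le1/2$. Some instance satisfying (7) has success probability no larger, and rescaling it completes the proof. ∎

**Proof of Proposition 1.** We use the classical resisting oracle [22]. We may assume $S\ge1$. In (5), take

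$$
r=\mu=1,\qquad \rho=\tfrac18,\qquad N=P+2,\qquad w=2^{14}k.
$$

Give odd links to agent 1 and even links to agent 2. We set $Z_t=v_tv_{t+1}^\top$, where $v_1=u_1$ and the other $v_t$ are chosen during the run. We fix $v_{p+1}$ just before turn $p$, and $v_N$ after the output.

To fix $v_t$, let $\Pi$ project onto the span of the layer-$t$ components of all queries so far. Its trace is at most $k$, so some coordinate vector $u_t$ has $\|\Pi u_t\|\le1/128$. Put $v_t=u_t-\Pi u_t$.

In turn $p$, the links $t\le p$ are already fixed, and link $p+1$ belongs to the other agent. The links $t\ge p+2$ contribute zero to the answers, because both of their vectors will be chosen orthogonal to the current queries. So all answers are consistent with the final instance.

We have $\|Z_t\|\le1$ and $\|Z_t-u_tu_{t+1}^\top\|\le1/64$, so (7) holds. Condition (8) reads $2^{17}N\le T$. It holds for small $c$ and large $T_0$, because $N\le2cT+4$. The dimension is $Nw=O(qDT^2)$. Finally, a feasible output satisfies

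$$
u_N^\top x_N=(u_N-v_N)^\top x_N\le1/128 .
$$

By Lemma 2, the algorithm fails. ∎

## 5. Conclusions

For quadratic losses, public DC penalties and constraints, and stationarity in the maximum norm, the optimal running time of gradient-based distributed methods is $\widetilde\Theta\big(D+(D^2T^2/q)^{1/3}\big)$. Every deterministic method in this model, including DSparsA with linearized losses, needs $\Omega(DT)$ slots in the worst case. Randomization lowers the exponent of $1/\epsilon$ from $2$ to $4/3$, and no further.

The lower bounds use group budget constraints and SCAD parameters that depend on the target accuracy. They do not cover agents that read their data matrices directly, as an exact local solver may. We leave open whether $4/3$ is also optimal for unconstrained regression, and whether it is optimal when local access is unrestricted but messages are short.
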